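# Fragility on a Ring: Short Proofs for Uncoupled Learning with a Deviant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who observe only their own actions and utilities can learn to maximize welfare, provided that all of them run the prescribed algorithm. Shah and Marden recently proved that no such guarantee survives a single confused or stubborn player, and that every such algorithm admits a profitable deviation. In this work, we give simpler proofs of both theorems at full strength. Each takes a few lines and uses the same three-player game, whose utilities are affine in the actions and depend on one parameter. The argument also shows that profitable deviations exist even if the players know the game and can communicate. Separately, we derive the accompanying results on specific algorithms, including the convergence theorem of Marden, Young, and Pao, from one elementary estimate that uses no resistance trees.

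## I. Introduction

In many distributed systems, each component must choose its settings from local measurements, although its choice affects the other components. The turbines of a wind farm are a standard example [1]. Such a system can be modeled as a repeated game in which every player sees only their own actions and utilities. Marden, Young, and Pao [2] showed that this information suffices to maximize *welfare*, the sum of the utilities, in every interdependent game.

That guarantee assumes that everyone cooperates. Building on the models of faulty players in [3], Shah and Marden [4] asked what happens when one player, a *deviant*, does not. Their main results are two impossibility theorems. No completely uncoupled algorithm tolerates a confused or stubborn deviant [4, Theorem 3], and none that maximizes welfare is immune to profitable deviations [4, Theorem 6]. Their proofs, the only ones we know, consist of three arguments about four games: a Prisoner's Dilemma, a nonlinear distortion of it, and two three-player games with 24 payoff entries each, whose interdependence the reader is left to check. They also analyze specific algorithms, using resistance trees [5] and lemmas from [2].

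This work proves both theorems from a single example. Three players sit on a ring, and each one affects the utility of the next. Interdependence is then automatic, and the optimal profiles can be read off from the sign of one coefficient. One observation settles all three parts of the first theorem, together with a variant asserted without proof in [4]. The second theorem reduces to the inequality $1/4<1/2$. We keep the numbering of [4] for theorems and propositions. The proofs of Theorems 3 and 6 use only Example 1. The appendix, which they do not need, reproves the other four results by balancing probability flows.

Several ideas here are borrowed. Comparing games that a player cannot tell apart is the method of [4]; it appears earlier in [2] and in the work of Hart and Mas-Colell [6]. The ring structure recalls Jordan's three-player game [7]. That a player can always secure their maxmin utility is standard in repeated games, and profiting by feigning other utilities is the argument of [4] and of Schipper [8]. The appendix uses the observations of [2], [4] that discontent spreads and that a player acquires a new content state only by accepting it. General approaches to stochastic stability that avoid computing minimal trees appear in [9], [10].

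## II. Model

This section recalls the setting of [4].

### A. Games

A finite game has players $\mathcal N=\{1,\dots,N\}$, action profiles $\mathcal A=\prod_i\mathcal A_i$, and utilities $U_i:\mathcal A\to[0,1)$. The *welfare* is $W=\sum_iU_i$, and the *residual welfare* without player $j$ is $W_{-j}=\sum_{i\ne j}U_i$. A profile is *welfare-maximizing* if it maximizes $W$. It is *residual-welfare-maximizing* if it maximizes $W_{-j}$ among the profiles with the same action of player $j$.

**Definition 1.** A game is *interdependent* if, at every profile, every nonempty proper subset of the players can change the utility of some player outside the subset by changing its own actions.

We assume that every player has at least two actions. For $N\ge2$, interdependence forces this.

### B. Learning Algorithms

The game is repeated at times $t=1,2,\dots$, and the players randomize independently. A learning algorithm for player $i$ is *completely uncoupled* if it draws $a_i(t)$ from a distribution determined by the history $(a_i(\tau),U_i(a(\tau)))_{\tau<t}$.

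In [4], being *led to* a set of profiles $B$ means convergence, almost sure convergence, or convergence in the sense of stochastic stability. Each of these implies

$$
\lim_{\varepsilon\to0}\ \liminf_{T\to\infty}\ \frac1T\sum_{t=1}^T\Pr[a(t)\in B]=1,\tag{1}
$$

where $\varepsilon$ is the algorithm's noise parameter, if it has one. Our proofs hold for any of the three notions, and also for (1) itself. A player's *long-run utility* is evaluated at the profiles to which the players are led.

### C. Welfare-Maximizing Learning

The specific algorithms of [2], [4] are instances of one scheme. Player $i$ is either *content* or *discontent*, and remembers their last action and utility (the *baseline* of [4]). The scheme has a noise parameter $\varepsilon\in(0,1)$ and exponents $c_i,\Phi_i(u),\Psi_i(u)\in(0,\infty]$, with $\varepsilon^\infty=0$.

**Action selection:** A discontent player picks a uniformly random action. A content player repeats their last action, except that with probability $\varepsilon^{c_i}$ they *experiment* with a uniformly random different action.

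**State update:** Suppose that player $i$ receives utility $u$.

- If the player was content and neither their action nor their utility changed, they *quit* and become discontent with probability $\varepsilon^{\Phi_i(u)}$. Otherwise they stay content.
- In all other cases, they *accept* and are content with probability $\varepsilon^{\Psi_i(u)}$. Otherwise they are discontent.

The algorithm $\mathtt{WM}(b,c)$, for $b\in(0,1]$ and $c\ge N$, is the case $c_i=c$, $\Phi_i=\infty$, and $\Psi_i(u)=b(1-u)$.

After the first timestep, the joint state is described by a pair $(a,S)$, where $a$ is the last profile and $S$ is the set of content players. These pairs form a Markov chain with stationary distribution $\mu^\varepsilon$. A state, and with it its profile, is *stochastically stable* if its stationary probability has a positive limit as $\varepsilon\to0$.

**Theorem 1** ([2]; [4, Theorem 1]). *If all players of a finite interdependent game run $\mathtt{WM}(b,c)$, then only welfare-maximizing profiles are stochastically stable.*

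A proof is given in Appendix B.

## III. Results

Throughout this section, player $j$ is the deviant and the others run a common algorithm.

### A. Confused or Stubborn Deviant

A *confused* player draws a fresh uniformly random action at every timestep. A *stubborn* player repeats one fixed action forever. The following result, proven in Appendix C, describes their effect on the WM algorithm.

**Proposition 2** ([4]). *In a finite interdependent game, let all players other than $j$ run $\mathtt{WM}(b,c)$.*

*(a) If $j$ is confused, then all of these players are discontent in every stochastically stable state.*

*(b) If $j$ is stubborn with their action from a welfare-maximizing profile, it can happen that no stochastically stable profile is welfare-maximizing.*

*(c) If $j$ is stubborn, it can happen that no stochastically stable profile is residual-welfare-maximizing.*

To treat arbitrary algorithms, we need only the following example.

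**Example 1** (The Ring). For $\theta\in\{1,3\}$, let $G_\theta$ be the three-player game with actions $a_i\in\{0,1\}$ and utilities

$$
U_1=\frac{2a_1+a_3}{4},\qquad U_2=\frac{\theta(1-a_1)}{4},\qquad U_3=\frac{a_2}{4}.
$$

Flipping $a_i$ always changes $U_{i+1}$, with indices modulo 3. Every nonempty proper set of players contains some $i$ but not $i+1$, so $G_\theta$ is interdependent. Moreover,

$$
4W_{-3}=\theta+(2-\theta)a_1+a_3,\qquad 4W=4W_{-3}+a_2.\tag{2}
$$

Maximizing either quantity therefore requires $a_1=1$ in $G_1$ and $a_1=0$ in $G_3$. The unique welfare-maximizing profile is $(1,1,1)$ in $G_1$ and $(0,1,1)$ in $G_3$.

**Theorem 3** ([4]). *Let all players other than $j$ run a completely uncoupled algorithm $F$. Whatever $F$ is, each of the following guarantees fails for some finite interdependent game and some $j$:*

*(a) If $j$ is confused, the players are led only to welfare-maximizing profiles.*

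*(b) If $j$ is stubborn with their action from a welfare-maximizing profile, the players are led only to welfare-maximizing profiles.*

*(c) If $j$ is stubborn, the players are led only to residual-welfare-maximizing profiles.*

*Proof.* In $G_\theta$, let player 3 be confused for (a), and stubborn with action $1$ for (b) and (c). Player 3 ignores the game, and player 1 observes only $a_1$ and $(2a_1+a_3)/4$. Hence player 1's actions have the same law in $G_1$ and $G_3$. By (2), however, each guarantee requires leading player 1 to action $1$ in $G_1$ and to action $0$ in $G_3$. ∎

The same proof shows that, with a confused deviant, the others cannot always be led to maximize *expected* residual welfare, as asserted in [4, footnote 2]. Indeed, averaging over $a_3$ leaves the coefficient of $a_1$ in (2) unchanged. The proof also allows players 1 and 2 to run different algorithms, and allows player 1 to know $U_1$ and the deviant's behavior in advance.

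### B. Strategic Deviant: Different Parameters

A deviant who runs the WM algorithm with other parameters changes their own weight in the objective. The following result is proven in Appendix B.

**Proposition 4** ([4]). *In a finite interdependent game, let player $j$ run $\mathtt{WM}(b_j,c_j)$ and the others $\mathtt{WM}(b,c)$. Then only maximizers of $W_{-j}+(b_j/b)U_j$ are stochastically stable.*

### C. Strategic Deviant: Different Learning Algorithm

The algorithm $\mathtt{UM}(\Phi,\Psi)$ of [4] is the scheme of Section II-C with $c_j=\infty$, an increasing function $\Phi_j=\Phi$ with values in $(0,N)$, and a decreasing function $\Psi_j=\Psi$ with values in $(0,1)$. Let $u_j^*$ be the largest value of $U_j$, and let $\Delta_j$ be the smallest gap between two distinct values of $U_j$. The function $g=\Phi-\Psi$ is required to satisfy

$$
g(u_j^*)>N-1\quad\text{and}\quad g(u_j^*-\Delta_j)<0.\tag{3}
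$$

**Proposition 5** ([4]). *In a finite interdependent game, let player $j$ run $\mathtt{UM}(\Phi,\Psi)$ subject to (3), and the others $\mathtt{WM}(b,c)$. Then only maximizers of $U_j$ are stochastically stable.*

The proof is in Appendix D. For arbitrary algorithms, we return to the ring.

**Theorem 6** ([4]). *No completely uncoupled algorithm $F$ has both of the following properties in every finite interdependent game:*

*(a) When everyone runs $F$, the players are led only to welfare-maximizing profiles.*

*(b) No player can obtain a strictly higher long-run utility by switching alone to another completely uncoupled algorithm.*

*Proof.* Under (a), play in $G_3$ is led to $(0,1,1)$, where player 1 receives $1/4$. By always playing $1$, player 1 receives at least $1/2$ at every timestep. Thus (b) fails.

One might count a deviation only if the resulting play is again led to a single profile. In that case, let player 2 in $G_1$ triple each utility before passing it to $F$. Play then has the same law as when everyone runs $F$ in $G_3$. It is therefore led to $(0,1,1)$ instead of $(1,1,1)$, which raises player 2's true utility from $0$ to $1/4$. ∎

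The first deviation uses no restriction on $F$. It remains profitable if the players know the game, observe everything, and communicate freely.

Both proofs also extend to every $N\ge3$. Replace $a_3$ by $a_N$ in $U_1$, set $U_i=a_{i-1}/4$ for $3\le i\le N$, and let player $N$ be the confused or stubborn player. For $N=2$, this construction still gives Theorem 3(a), Theorem 3(b), and Theorem 6.

## IV. Conclusion

The ring shows that the two impossibility theorems of [4] have different causes. The first concerns information: player 1 can learn about player 2's utility only through player 3, so a player 3 who stops reacting cuts the only channel. The second concerns incentives: the welfare-maximizing profile can give a player less than they can guarantee alone. Communication, one of the remedies suggested in [4], may supply the missing information. Removing the incentive to deviate requires more, such as transfers, a different objective, or a smaller class of games.

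## Appendix

### A. Probability Flows and Stochastic Stability

Consider the scheme of Section II-C in an interdependent game, and let $P$ be its transition matrix. Define

$$
r(a,S)=\sum_{i\in S}\Psi_i(U_i(a)),\qquad \kappa(a)=\min_i\,\min\{c_i,\Phi_i(U_i(a))\}.
$$

We assume that $\kappa$ is finite, which holds whenever some player runs the WM algorithm. Set $w(a,S)=\varepsilon^{\kappa(a)}$ if $S=\mathcal N$, and $w(a,S)=1$ otherwise.

We write $f\lesssim h$ if $f\le Kh$ for all small $\varepsilon$, with $K$ independent of $\varepsilon$. We write $f\asymp h$ if also $h\lesssim f$.

**Lemma 7.** *The stationary distribution $\mu=\mu^\varepsilon$ is unique. Let $\nu(z)=w(z)\mu(z)$ and $\lambda=\sum_z\nu(z)\in(0,1]$. Then every state $z$ satisfies*

$$
\nu(z)\asymp\lambda\,\varepsilon^{r(z)}.
$$

*Proof.* Call $\mu(y)P(y,z)$ the *flow* from $y$ to $z$. By stationarity, the flow entering any set of states equals the flow leaving it. Let $\mathcal D$ be the set of states with no content player.

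**Spread of discontent.** We claim that every state $z=(a,S)\notin\mathcal D$ has a successor $z'$, independent of $\varepsilon$, with fewer content players and $P(z,z')\gtrsim w(z)$.

- If $S=\mathcal N$, let a player attaining $\kappa(a)$ make the corresponding experiment or quit.
- If $S\ne\mathcal N$, let the discontent players choose actions that change some content player's utility. Such actions exist by interdependence.

In both cases, let no further experiment, quit, or acceptance occur. This costs only a factor tending to $1$, since all exponents are positive. The claim follows.

Since $w(z')=1$, we have

$$
\nu(z')=\mu(z')\ge\mu(z)P(z,z')\gtrsim\nu(z).
$$

Iterating, every state $z$ is joined to $\mathcal D$ by a path of at most $N$ transitions, each carrying flow $\gtrsim\nu(z)$. The states of $\mathcal D$ communicate in one step, so $\mu$ is unique. The path from $z$ ends in $\mathcal D$, so it must exit any set that contains $z$ and avoids $\mathcal D$. Summing over $z$ gives

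$$
\mu(\mathcal D)\gtrsim\lambda,\qquad\text{and}\qquad \nu(X)\lesssim\text{flow entering }X\quad\text{whenever }X\cap\mathcal D=\emptyset.\tag{4}
$$

**Lower bound.** From any state of $\mathcal D$, the chain moves to $z=(a,S)$ with probability $\gtrsim\varepsilon^{r(z)}$: the players choose $a$, and exactly those in $S$ accept. By (4), the flow from $\mathcal D$ to $z$ is $\gtrsim\lambda\varepsilon^{r(z)}$.

If $S\ne\mathcal N$, this flow is at most $\mu(z)=\nu(z)$. If $S=\mathcal N$, it is at most the flow leaving $z$, which is $\lesssim\nu(z)$ because leaving requires an experiment or a quit.

**Upper bound.** Fix $a$. Let $X_S$ be the set of states in which every $i\in S$ is content with last action $a_i$ and last utility $U_i(a)$. Since $(a,S)\in X_S$, it suffices to prove $\nu(X_S)\lesssim\lambda\varepsilon^{r(a,S)}$. We use induction on $|S|$. The case $S=\emptyset$ is the definition of $\lambda$.

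Let $S\ne\emptyset$ and $y\notin X_S$. Let $R\subsetneq S$ consist of the players of $S$ who already meet the condition at $y$, so that $y\in X_R$. For the chain to move from $y$ into $X_S$, every $i\in S\setminus R$ must accept the utility $U_i(a)$. Conditional on the chosen actions, this has probability at most $\varepsilon^{r(a,S\setminus R)}$. If everyone is content at $y$, then in addition someone must first experiment, which has probability $\lesssim w(y)$. In either case,

$$
P(y,X_S)\lesssim w(y)\,\varepsilon^{r(a,S\setminus R)}.
$$

By (4) and the induction hypothesis,

$$
\nu(X_S)\lesssim\sum_{R\subsetneq S}\nu(X_R)\,\varepsilon^{r(a,S\setminus R)}\lesssim\lambda\,\varepsilon^{r(a,S)}.\qquad∎
$$

The limits defining stochastic stability exist: by Cramer's rule, each $\mu^\varepsilon(z)$ is a bounded ratio of finite linear combinations of real powers of $\varepsilon$. Now put

$$
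e(a)=r(a,\mathcal N)-\kappa(a).
$$

Lemma 7 gives $\mu(a,\mathcal N)\asymp\lambda\varepsilon^{e(a)}$, and every other state has probability at most $\lambda$. Comparing these orders yields the following criterion.

**(S)** *If $\min_a e(a)<0$, then the stochastically stable states are exactly the states $(a,\mathcal N)$ for which $a$ minimizes $e$.*

### B. Proofs of Theorem 1 and Proposition 4

Let each player $i$ run $\mathtt{WM}(b_i,c_i)$. Then

$$
e(a)=\Big(\sum_i b_i-\min_i c_i\Big)-\sum_i b_iU_i(a).
$$

The term in parentheses is nonpositive, since $\sum_ib_i\le N\le\min_ic_i$. If all utilities vanish, there is nothing to prove. Otherwise $\min_a e(a)<0$, and by (S) the stochastically stable profiles are exactly the maximizers of $\sum_ib_iU_i$. Both statements are special cases. ∎

### C. Proof of Proposition 2

**Part (a).** A confused player is a discontent player who never accepts, so take $\Psi_j=\infty$. The states with $j\notin S$ form a closed set, which therefore carries the unique stationary distribution. On this set $w=1$, so Lemma 7 gives $\mu(a,S)\lesssim\varepsilon^{r(a,S)}$. This tends to zero unless $S=\emptyset$.

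**Parts (b) and (c).** In $G_3$, let player 3 be stubborn with action $1$. Player 1's state then evolves exactly as in the one-player game with utility $(2a_1+1)/4$, which is vacuously interdependent. By Theorem 1 with $N=1$, the stationary probability of $a_1=1$ tends to one. Hence every stochastically stable profile has $a_1=1$. By (2), no such profile maximizes welfare or residual welfare. ∎

### D. Proof of Proposition 5

Since $\Phi<N\le c$, we have $\kappa(a)=\Phi(U_j(a))$, and so

$$
e(a)=b\sum_{i\ne j}\big(1-U_i(a)\big)-g(U_j(a)).
$$

The first term lies in $[0,N-1]$. If $U_j(a)=u_j^*$, then (3) gives $e(a)<0$. Otherwise $U_j(a)\le u_j^*-\Delta_j$, and since $g$ is increasing, (3) gives $e(a)>0$. The result follows from (S). ∎
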